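# How Much Capacity Replaces Flexibility in Robust Location-Transportation Problems?

Claude

*Autonomous unpublished manuscript*

We study the six affine approximations that Ardestani-Jaafari and Delage (2018) introduced for the multi-period robust location-transportation problem. Their exactness theorem covers three situations: free capacity, a full uncertainty budget and, for three of the models, a budget of one. We prove a guarantee for all nonnegative capacity costs and every integer budget $\Gamma$. Suppose that each demand deviates by at most a fraction $\varepsilon\le 1$ of its nominal value. Then the four models that use a lifted uncertainty set match the worst-case operating profit of full flexibility once capacities are multiplied by $1+\varepsilon+\cdots+\varepsilon^{\Gamma}$. The other two models need at most a further factor $1+\varepsilon$. This yields explicit bounds on the optimality gap. The geometric factor is best possible for the lifted customer-driven model, for every $\Gamma$ and $\varepsilon$. For the three lifted market-driven and history-driven models, it is best possible when $\varepsilon=1$ and $\Gamma\ge2$, and in the limit $\Gamma\to\infty$. Finally, we determine all numbers of customers, horizons and integer budgets for which each lifted model is exact on every instance.

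*Key words*: facility location, transportation, robust optimization, affine decision rules, budgeted uncertainty, performance guarantee

## 1. Introduction

A firm that builds facilities before it knows its demand can still adapt its shipments afterwards. Robust models that account fully for this flexibility are hard to solve, so shipments are commonly restricted to affine functions of demand. The restriction wastes capacity, because the rule cannot always pass to one customer what another leaves unused. This article measures that waste.

We work with the multi-period robust location-transportation problem (MRLTP) of Ardestani-Jaafari and Delage (2018). There are $L$ sites, $N$ customers and $T$ periods. Opening site $i$ with capacity $Z_i$ costs $K_i+C_iZ_i$. A unit produced at $i$ and sold to $j$ earns the margin $r_{ij}=\eta-c_i-d_{ij}$, which is the price less the production and transportation costs. The operating profit of a period with demand $D$ is

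$$h(Z,D)=\max_{Y\ge0}\Big\{\sum_{i,j}r_{ij}Y_{ij}\;:\;\sum_iY_{ij}\le D_j\ \ \forall j,\quad \sum_jY_{ij}\le Z_i\ \ \forall i\Big\}.\tag{1}$$

Demand lies in the budgeted set of Bertsimas and Sim (2004), which we write so that a positive $\delta_j^t$ is a shortfall:

$$D_j^t(\delta)=\bar D_j^t-\hat D_j^t\delta_j^t,\qquad \delta\in\mathcal U_\pm:=\{\delta\in[-1,1]^{N\times T}:\|\delta\|_1\le\Gamma\}.\tag{2}$$

The worst-case operating profit and the optimal value are

$$G_{\rm MRLTP}(Z)=\min_{\delta\in\mathcal U_\pm}\sum_th(Z,D^t(\delta)),\tag{3}$$

$$f^*_{\rm MRLTP}(C)=\max\big\{G_{\rm MRLTP}(Z)-C^TZ-K^TI\;:\;I\in\{0,1\}^L,\ Z\ge0,\ Z_i=0\text{ if }I_i=0\big\}.\tag{4}$$

The following assumption is in force throughout.

**Assumption 1.** The budget $\Gamma$ is an integer between $0$ and $NT$, the costs $C$ and $K$ are nonnegative, and $0\le\hat D_j^t\le\varepsilon\bar D_j^t$ for all $j$ and $t$, where $\varepsilon\in[0,1]$.

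Ardestani-Jaafari and Delage propose six conservative approximations of (4). Their main theorem shows that all six are exact if $C=0$ or $\Gamma=NT$, and that three are exact if $\Gamma=1$. It gives no information when capacity is costly and $1<\Gamma<NT$. Our contributions concern the same six models.

1. We show that the four lifted models match full flexibility when capacity is multiplied by $\rho=\sum_{k=0}^{\min\{\Gamma,N\}}\varepsilon^k$, and that the other two do so with the factor $(1+\varepsilon)\rho$. Each model therefore earns at least what a fully flexible firm would earn if its capacity costs were multiplied by that factor. Exactness at $C=0$ is a special case.

2. We bound the optimality gap of the lifted models by the cost of building capacity for $\Gamma$ individual demand deviations. This bound does not grow with the numbers of sites, customers or periods.

3. We prove that, as a function of $\Gamma$ and $\varepsilon$, the factor is optimal for the lifted customer-driven model. For the other three lifted models, it is optimal when $\varepsilon=1$ and $\Gamma\ge2$, and asymptotically as $\Gamma\to\infty$.

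4. We prove a converse to the exactness theorem. With at least two customers and $\varepsilon>0$, each lifted model fails to be exact on some instance at every positive integer budget that the theorem does not list for it.

Section 2 discusses earlier work, and Section 3 recalls the six models. Section 4 presents the guarantee, Section 5 examines its sharpness, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Prior work

Atamtürk and Zhang (2007) showed that two-stage robust network design under a budget is NP-hard, and Zeng and Zhao (2013) gave an exact column-and-constraint generation method. Baron et al. (2011) approximated the multi-period location problem by assigning fixed fractions of each demand to the facilities. The models of Ardestani-Jaafari and Delage (2018), which is the closest work to ours, refine that idea with the affine rules of Ben-Tal et al. (2004) and the lifting of Chen and Zhang (2009).

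One line of research asks when affine rules are exact. Sufficient conditions include a simplex uncertainty set (Bertsimas and Goyal 2012), lattice and supermodularity structure (Iancu et al. 2013), certain tree networks (Simchi-Levi et al. 2019), and conditions for pointwise optimality (Georghiou et al. 2026). Leclère (2026) characterizes the pairs of recourse problem and uncertainty set for which affine rules are exact for every right-hand side. His necessity result for a fixed set also varies the right-hand sides of the sign constraints, so it does not decide exactness for the MRLTP.

A second line bounds the loss when affine rules are not exact. Bertsimas and Goyal (2012) and Bertsimas and Bidkhori (2015) bound the cost ratio through the dimension and the geometry of the uncertainty set. For budgeted sets, El Housni and Goyal (2021) prove a ratio of $O(\log n/\log\log n)$ for covering problems with $n$ recourse variables and a nonnegative recourse matrix. They also show that the ratio can be unbounded for network matrices. El Housni et al. (2021) obtain logarithmic guarantees for static assignments in a facility location problem where all realized demand must be served.

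These bounds concern cost minimization. In the MRLTP, service is optional and the adversary lowers demand. The behavior is different: we find that the factor can be linear in $\Gamma$. We know of no earlier guarantee of the kind proved here for the six models.

## 3. Six conservative approximations

Let $D^+$ and $D^-$ be the upward and downward deviations of demand. In the lifted uncertainty set, $D=\bar D+D^+-D^-$, where $D^+$ and $D^-$ are the entrywise products of $\hat D$ with two nonnegative vectors whose sum lies in $\mathcal U_\pm$. Each model requires the shipment $Y_{ij}^t$ to be affine in the arguments shown in Table 1.

**Table 1.** The six models.

| Model | Class | Arguments of $Y_{ij}^t$ | Lifted |
|---|---|---|---|
| RFVB1 | customer-driven | $D_j^t$ | no |
| RFVB2 | customer-driven | $D_j^{t+},D_j^{t-}$ | yes |
| AARC | market-driven | $D^t$ | no |
| LAARC | market-driven | $D^{t+},D^{t-}$ | yes |
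| ELAARC | market-driven | $D^{t+},D^{t-}$ | yes |
| HD-ELAARC | history-driven | $D^{t'+},D^{t'-}$ for $t'\le t$ | yes |

A rule must satisfy the constraints of (1) in every scenario, with one exception. In ELAARC and HD-ELAARC, shipments to customer $j$ may exceed demand by an amount $\theta_j^t\ge0$, at the unit penalty $B_j=\max\{0,\max_ir_{ij}\}$. This excess is linear in the customer's own deviations: the current ones for ELAARC, and the current and past ones for HD-ELAARC.

For a model $\mathcal M$, let $G_{\mathcal M}(Z)$ be the largest worst-case operating profit, net of penalties, of a feasible rule. Define $f^*_{\mathcal M}(C)$ as in (4), with $G_{\mathcal M}$ in place of $G_{\rm MRLTP}$. We call $\mathcal M$ *exact* on an instance if $f^*_{\mathcal M}(C)=f^*_{\rm MRLTP}(C)$.

**Proposition 1** (Ardestani-Jaafari and Delage 2018, Proposition 2 and Theorem 1). *At every $Z\ge0$,*

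$$G_{\rm RFVB1}\le G_{\rm RFVB2}\le G_{\rm LAARC}\le G_{\rm ELAARC}\le G_{\text{HD-ELAARC}}\le G_{\rm MRLTP},$$

*and $G_{\rm RFVB1}\le G_{\rm AARC}\le G_{\rm LAARC}$. All six models are exact if $C=0$ or $\Gamma=NT$. LAARC, ELAARC and HD-ELAARC are exact if $\Gamma=1$.*

We will use two elementary facts about $\mathcal U:=\{\delta\in\mathcal U_\pm:\delta\ge0\}$.

First, $\mathcal U$ has binary vertices because $\Gamma$ is an integer. Since $h$ is nondecreasing and concave in $D$, the minimum in (3) is attained at one of these vertices.

Second, on scenarios with no upward deviation, a feasible rule of any of the six models is affine in $\delta\in\mathcal U$. Its profit in period $t$, net of penalties, is at most $h(Z,D^t(\delta))$, because cancelling the excess shipments to $j$ loses at most $B_j\theta_j^t$.

## 4. A guarantee for every integer budget

Define

$$\rho_g:=1+\varepsilon+\cdots+\varepsilon^g,\qquad \rho:=\rho_{\min\{\Gamma,N\}}.$$

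Let $\bar C_j$ be the largest $C_i$ among sites with $r_{ij}>0$, and let it be zero if there is no such site. Let $\Delta$ be the sum of the $\Gamma$ largest of the $NT$ numbers $\bar C_j\hat D_j^t$. Our main result follows, and its proof is in Appendix A.

**Theorem 1.** *Under Assumption 1, the following hold for every $Z\ge0$.*

*(i) There is a vector $Z'$ with $Z\le Z'\le\rho Z$ and $C^T(Z'-Z)\le\Delta$ such that $G_{\mathcal M}(Z')\ge G_{\rm MRLTP}(Z)$ for each of the four lifted models.*

*(ii) For RFVB1 and AARC, $G_{\mathcal M}\big((1+\varepsilon)\rho Z\big)\ge G_{\rm MRLTP}(Z)$.*

The proof starts from a standard minimax step, which lets us fix the adversary's mean deviation. We write this mean as an average of extreme scenarios and average the corresponding optimal plans, with a separate set of weights for each customer. Constant weights give proportional rules like those of Baron et al. (2011), and the factor $1/(1-\varepsilon)$. That factor ignores the budget and is infinite at $\varepsilon=1$.

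The new step is to choose the weights recursively, starting with the customer whose demand is least likely to fall. Each customer reuses the capacity already reserved for the earlier ones. A customer whose demand falls with probability $p$ raises the expected excess weight from $\tau$ to at most $\max\{\tau,\varepsilon(p+\tau)\}$. This recursion produces the geometric sum.

**Corollary 1.** *Under Assumption 1, let $\varphi=\rho$ for the lifted models and $\varphi=(1+\varepsilon)\rho$ for RFVB1 and AARC. Then*

$$f^*_{\rm MRLTP}(\varphi C)\le f^*_{\mathcal M}(C)\le f^*_{\rm MRLTP}(C).\tag{5}$$

*If $Z^*$ is an optimal capacity vector of the MRLTP, then $f^*_{\rm MRLTP}(C)-f^*_{\mathcal M}(C)\le(\varphi-1)C^TZ^*$. For the lifted models,*

$$f^*_{\rm MRLTP}(C)-f^*_{\mathcal M}(C)\le\min\{(\rho-1)C^TZ^*,\ \Delta\}.\tag{6}$$

*The same gap bounds hold for the true suboptimality of any design that is optimal for $\mathcal M$.*

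*Proof:* Take any design $(I,Z)$. Theorem 1 provides $Z'\le\varphi Z$ with $G_{\mathcal M}(Z')\ge G_{\rm MRLTP}(Z)$, and $(I,Z')$ is again a feasible design. Hence

$$f^*_{\mathcal M}(C)\ge G_{\rm MRLTP}(Z)-C^TZ'-K^TI.$$

Using $C^TZ'\le\varphi C^TZ$ and maximizing over $(I,Z)$ gives the first inequality of (5). Taking $(I,Z)$ optimal for the MRLTP gives the gap bounds. The remaining claims follow from $G_{\mathcal M}\le G_{\rm MRLTP}$. □

At $C=0$, (5) recovers the exactness of all six models. For the lifted models, (6) gives exactness under the weaker condition that capacity is free at those sites that can profitably serve an uncertain demand.

The corollary also bears on the shrinking relative gaps that Ardestani-Jaafari and Delage (2018, Section 6.2.2) observed on longer horizons. Fix the network and the costs, and suppose that demands are uniformly bounded. Then $\rho\le N+1$ and $Z^*$ can be chosen bounded, so the absolute gap is bounded in $T$. If optimal profit grows linearly in $T$, the relative gap is $O(1/T)$ for any sequence of integer budgets.

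**Remark 1.** Theorem 1 can fail for a fractional budget. Take $T=1$, one site, and two customers with unit margins and $\bar D_j=\hat D_j=1$. Let $\Gamma=2-x$ with $0<x<1$. Capacity $x$ guarantees the profit $x$. On $\mathcal U$, a feasible RFVB2 rule must have the form $y_j(1-\delta_j)$. The scenarios $(1,1-x)$ and $(1-x,1)$ show that it guarantees $x$ only if $y_1=y_2=1$, which requires capacity $2$.

## 5. Sharpness and the limits of exactness

Let $\varphi^*_{\mathcal M}(\Gamma,\varepsilon)$ be the infimum of the numbers $x\ge1$ such that $f^*_{\rm MRLTP}(xC)\le f^*_{\mathcal M}(C)$ on every instance, of any size, that satisfies Assumption 1 with these values of $\Gamma$ and $\varepsilon$. By the proof of Corollary 1, a lower bound on $\varphi^*_{\mathcal M}$ is also a lower bound on the capacity factor in Theorem 1. The next result is proved in Appendix B.

**Theorem 2.** *Let $\Gamma\ge1$ be an integer and let $0<\varepsilon\le1$.*

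*(i) For RFVB2, $\varphi^*_{\mathcal M}(\Gamma,\varepsilon)=1+\varepsilon+\cdots+\varepsilon^\Gamma$. Moreover, the bound $\Delta$ in (6) cannot be multiplied by any constant smaller than one.*

*(ii) For RFVB1, $2\rho_\Gamma-1\le\varphi^*_{\mathcal M}(\Gamma,\varepsilon)\le2\rho_\Gamma-1+\varepsilon^{\Gamma+1}$.*

*(iii) For LAARC, ELAARC and HD-ELAARC with $\Gamma\ge2$,*

$$\frac{\Gamma+1}{(1-\varepsilon)(\Gamma+1)+2\varepsilon}\le\varphi^*_{\mathcal M}(\Gamma,\varepsilon)\le\rho_\Gamma,\qquad\text{and}\qquad\varphi^*_{\mathcal M}(\Gamma,1)=\Gamma+1.$$

*All the lower bounds hold already for $T=1$ and $N=\Gamma+1$.*

For $\varepsilon<1$, the best factor of all four lifted models thus tends to $1/(1-\varepsilon)$ as $\Gamma\to\infty$. For $\varepsilon=1$, the best factor of the models in (iii) is $1$ at $\Gamma=1$ and jumps to $3$ at $\Gamma=2$. From that budget on, it equals the factor of RFVB2, even though these models use much more information.

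The instances behind the first bound in (iii) allow arbitrarily small positive capacity costs. The condition $C=0$ in Proposition 1 therefore cannot be relaxed to "$C$ is small". Our last theorem, proved in Appendix C, shows that the conditions on the budget cannot be relaxed either, apart from two degenerate cases.

**Theorem 3.** *Fix $N$, $T$, an integer $\Gamma\in[0,NT]$ and $\varepsilon\in(0,1]$. Consider all instances that satisfy Assumption 1 with these parameters and have any number of sites.*

*(i) RFVB2 is exact on all of them if and only if $N=1$ or $\Gamma\in\{0,NT\}$.*

*(ii) Each of LAARC, ELAARC and HD-ELAARC is exact on all of them if and only if $N=1$ or $\Gamma\in\{0,1,NT\}$.*

## 6. Conclusion

For integer budgets, the loss caused by affine shipping rules can always be offset by an explicit amount of extra capacity. Table 2 collects the bounds.

**Table 2.** Bounds on the best factor $\varphi^*_{\mathcal M}(\Gamma,\varepsilon)$, for integer $\Gamma\ge2$ and $0<\varepsilon\le1$.

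| Model | Lower bound | Upper bound |
|---|---|---|
| RFVB1 | $(1+\varepsilon)\rho_\Gamma-\varepsilon^{\Gamma+1}$ | $(1+\varepsilon)\rho_\Gamma$ |
| RFVB2 | $\rho_\Gamma$ | $\rho_\Gamma$ |
| AARC | that of LAARC | $(1+\varepsilon)\rho_\Gamma$ |
| LAARC, ELAARC, HD-ELAARC | $\frac{\Gamma+1}{(1-\varepsilon)(\Gamma+1)+2\varepsilon}$, and $\Gamma+1$ if $\varepsilon=1$ | $\rho_\Gamma$ |

We have not found the exact factor for RFVB1 and AARC, nor for the last three models when $\varepsilon<1$ and $\Gamma\ge2$. Our sharpness results use $N=\Gamma+1$ customers, so the factor $\rho_N$ that Theorem 1 gives when $\Gamma\ge N$ may be improvable.

## Appendix A: Proof of Theorem 1

### A.1. Choosing the weights

**Lemma 1.** *Let $\xi$ be a random vector in $\{0,1\}^N$, with arbitrary dependence and with means $p_j=\mathbb E\xi_j$ satisfying $1>p_1\ge\cdots\ge p_N>0$. Let $0\le\varepsilon_j\le\varepsilon\le1$ and $q_j=1-\varepsilon_j\xi_j$. There are functions $u_1,\dots,u_N$ of $\xi$ such that*

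$$1\le u_j\le\frac1{1-p_j},\qquad \mathbb E[q_ju_j]=1,\qquad \mathbb E\big[\max_ju_j\big]\le1+\sum_{k=1}^N\varepsilon^kp_k.$$

*Proof:* Set $s_{N+1}=1$. For $j=N,\dots,1$ we construct $u_j$ and $s_j$ so that

$$s_{j+1}\le s_j\le\frac1{1-p_j},\qquad 1\le u_j\le s_j,\qquad \mathbb E[q_ju_j]=1.$$

At step $j$ we know that $1\le s_{j+1}\le1/(1-p_j)$, because the means are ordered. Write $\tau_j=\mathbb Es_j-1$.

*Case 1: $\mathbb E[q_js_{j+1}]\ge1$.* Since $\mathbb Eq_j\le1$, some convex combination $u_j$ of $1$ and $s_{j+1}$ has $\mathbb E[q_ju_j]=1$. Put $s_j=s_{j+1}$, so that $\tau_j=\tau_{j+1}$.

*Case 2: $\mathbb E[q_js_{j+1}]<1$.* Let $\hat s$ equal $1/(1-p_j)$ where $\xi_j=0$, and $s_{j+1}$ elsewhere. Then $\hat s\ge s_{j+1}$. Also $\mathbb E[q_j\hat s]\ge1$, since the event $\xi_j=0$ alone contributes $1$. Choose $u_j=s_j$ to be a convex combination of $s_{j+1}$ and $\hat s$ with $\mathbb E[q_js_j]=1$. The difference $s_j-s_{j+1}$ vanishes unless $\xi_j=0$, and there $q_j=1$. Hence

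$$\mathbb E[s_j-s_{j+1}]=\mathbb E[q_j(s_j-s_{j+1})]=1-\mathbb E[q_js_{j+1}].$$

Rearranging, and using $s_{j+1}\ge1$, we obtain

$$\tau_j=\mathbb E[(1-q_j)s_{j+1}]=\varepsilon_j\big(p_j+\mathbb E[\xi_j(s_{j+1}-1)]\big)\le\varepsilon(p_j+\tau_{j+1}).$$

In both cases, $\tau_j\le\max\{\tau_{j+1},\varepsilon(p_j+\tau_{j+1})\}$. Let $b_j=\sum_{k=j}^N\varepsilon^{k-j+1}p_k$ and $b_{N+1}=0$. Then $b_j=\varepsilon(p_j+b_{j+1})$. Moreover $b_j\ge b_{j+1}$, as one sees by comparing the coefficients of each power of $\varepsilon$. Backward induction gives $\tau_j\le b_j$. Since $\max_ju_j\le s_1$, the lemma follows. □

### A.2. Reduction to a fixed mean

If $\Gamma=0$, the optimal plans for nominal demand form a static rule, and the theorem holds with $Z'=Z$. Assume that $\Gamma\ge1$. By Proposition 1, it suffices to prove (i) for RFVB2 and (ii) for RFVB1. We treat both together, with $\sigma=0$ for (i) and $\sigma=1$ for (ii).

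Fix $Z$. Consider triples $P=(W,X,Z')$, and write $Y_{ij}^t(x)=W_{ij}^t-X_{ij}^tx$ for scalar $x$. Let $\mathcal P_\sigma$ be the set of triples that satisfy the following conditions.

- (a) $0\le X\le W$, with $W_{ij}^t=0$ if $r_{ij}\le0$, and $X_{ij}^t=0$ if $\hat D_j^t=0$.
- (b) $\sum_iY_{ij}^t(x)\le\bar D_j^t-\hat D_j^tx$ for all $j$, $t$ and $x\in[-\sigma,1]$.
- (c) $\sum_jY_{ij}^t(-\sigma)\le Z_i'$ for all $i$ and $t$.
- (d) If $\sigma=0$, then $Z\le Z'\le\rho Z$ and $C^T(Z'-Z)\le\Delta$. If $\sigma=1$, then $Z'=(1+\varepsilon)\rho Z$.

The set $\mathcal P_\sigma$ is a nonempty polytope, and each of its members defines a feasible rule for the capacity $Z'$. For $\sigma=1$, take $x=\delta_j^t$, which gives an RFVB1 rule. For $\sigma=0$, take $x=D_j^{t-}/\hat D_j^t$ (or $x=0$ if $\hat D_j^t=0$) and ignore upward deviations, which gives an RFVB2 rule.

The function $\Phi(P,\delta)=\sum_{t,i,j}r_{ij}Y_{ij}^t(\delta_j^t)$ is nonincreasing in $\delta$ by (a). The worst-case profit of the rule is therefore $\min_{\delta\in\mathcal U}\Phi(P,\delta)$. Since $\Phi$ is affine in each argument, the minimax theorem gives

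$$\max_{P\in\mathcal P_\sigma}\min_{\delta\in\mathcal U}\Phi(P,\delta)=\min_{p\in\mathcal U}\max_{P\in\mathcal P_\sigma}\Phi(P,p).$$

It remains to find, for each $p\in\mathcal U$, some $P\in\mathcal P_\sigma$ with $\Phi(P,p)\ge G_{\rm MRLTP}(Z)$. The inner maximum on the right is continuous in $p$. We may therefore assume that all entries of $p$ lie in $(0,1)$, because such points are dense in $\mathcal U$.

### A.3. Construction of the rule

Write $p=\mathbb E\xi$, where $\xi$ is a random vertex of $\mathcal U$. Let $\tilde Y^t$ be an optimal plan for $h(Z,D^t(\xi))$ that uses only routes with positive margin. Put $\varepsilon_j^t=\hat D_j^t/\bar D_j^t$, or $\varepsilon_j^t=0$ if $\hat D_j^t=0$.

Apply Lemma 1 in each period, after sorting the customers by their means. We drop the index $t$ while working within one period. The means lie in $[0,1]$ and sum to at most $\Gamma$, and $\varepsilon^k$ is nonincreasing in $k$. Hence $\mathbb E[\max_ju_j]\le\rho$. The plans satisfy

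$$\sum_i\tilde Y_{ij}\le\bar D_jq_j,\qquad\sum_j\tilde Y_{ij}\le Z_i.$$

Define

$$\kappa_j=\frac{(1+\sigma\varepsilon_j)u_j-1}{\sigma+p_j},\qquad w_j(x)=1+(p_j-x)\kappa_j,\qquad Y_{ij}(x)=\mathbb E\big[\tilde Y_{ij}\,w_j(x)\big].$$

The function $Y_{ij}$ is affine in $x$, and so it determines $W$ and $X$. We check (a)–(d) in turn.

*Condition (a).* We have $\kappa_j\ge0$, so $X\ge0$. From $(1-p_j)u_j\le1$ we get

$$(1-p_j)\kappa_j\le\frac{\sigma\varepsilon_j+p_j}{\sigma+p_j}\le1.$$

Thus $w_j(1)\ge0$, which gives $X\le W$ and $w_j(x)\ge0$ for all $x\le1$. Routes with $r_{ij}\le0$ carry no flow. If $\hat D_j=0$, then $q_j=1$, and the relations $u_j\ge1$ and $\mathbb Eu_j=1$ force $\kappa_j=0$ almost surely.

*Condition (b).* The identities $\mathbb E[q_ju_j]=1$ and $\mathbb Eq_j=1-\varepsilon_jp_j$ give $\mathbb E[q_j\kappa_j]=\varepsilon_j$. For $x\le1$, it follows that

$$\sum_iY_{ij}(x)\le\bar D_j\,\mathbb E[q_jw_j(x)]=\bar D_j(1-\varepsilon_jx)=\bar D_j-\hat D_jx.$$

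*Conditions (c) and (d).* Since $w_j(-\sigma)=(1+\sigma\varepsilon_j)u_j$,

$$\sum_jY_{ij}(-\sigma)\le(1+\sigma\varepsilon)\,\mathbb E\Big[\big(\max_ku_k\big)\sum_j\tilde Y_{ij}\Big]\le(1+\sigma\varepsilon)\rho Z_i.\tag{7}$$

This settles the case $\sigma=1$. For $\sigma=0$, let $e_{ij}^t=\mathbb E[\tilde Y_{ij}^t(u_j^t-1)]\ge0$ and set

$$Z_i'=\min\Big\{\rho Z_i,\ Z_i+\sum_{t,j}e_{ij}^t\Big\}.$$

Condition (c) follows from (7) and from $\sum_jY_{ij}^t(0)\le Z_i+\sum_je_{ij}^t$. Furthermore,

$$\sum_ie_{ij}^t\le\bar D_j^t\,\mathbb E[q_j^t(u_j^t-1)]=\hat D_j^tp_j^t,$$

and $e_{ij}^t=0$ unless $r_{ij}>0$. Hence $C^T(Z'-Z)\le\sum_{t,j}\bar C_j\hat D_j^tp_j^t\le\Delta$, which proves (d).

Finally, $w_j(p_j)=1$, and so

$$\Phi(P,p)=\mathbb E\Big[\sum_th(Z,D^t(\xi))\Big]\ge G_{\rm MRLTP}(Z).\qquad\square$$

## Appendix B: Proof of Theorem 2

The upper bounds follow from Corollary 1 and the identity $(1+\varepsilon)\rho_\Gamma=2\rho_\Gamma-1+\varepsilon^{\Gamma+1}$.

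For the lower bounds, we combine constraints of an affine rule taken at different scenarios. This is the form of weak duality described by Ardestani-Jaafari and Delage (2021) and Leclère (2026). We specify margins directly, since any margins are obtained from $c=0$ and $d_{ij}=\eta-r_{ij}$ with $\eta$ large.

Throughout this appendix, $T=1$ and $N=\Gamma+1$. Let $\mathbf e_k$ be the $k$th unit vector, and let $\delta^{(k)}=\mathbf 1-\mathbf e_k$ be the scenario in which every demand falls except that of customer $k$. Each vertex of $\mathcal U$ is entrywise at most some $\delta^{(k)}$, so these $N$ scenarios determine $G_{\rm MRLTP}$.

### B.1. Proof of parts (i) and (ii)

Take $\bar D_k=\varepsilon^{k-1}$ and $\hat D_k=\varepsilon^k$, and write $\underline D_k=\bar D_k-\hat D_k$. Then

$$\sum_k\bar D_k=\rho_\Gamma,\qquad\sum_{k\le\Gamma}\hat D_k=\rho_\Gamma-1,\qquad\sum_{j<k}\underline D_j+\bar D_k=1,\qquad\sum_k\underline D_k\le1.$$

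For $\Lambda>1$, set $\pi_k=\Lambda^{N-k}$ and $v_k=\sum_{j<k}\pi_j\underline D_j+\pi_k\bar D_k$. Choose $\bar v>\max_kv_k$ and put $R_k=(\bar v-v_k)/\hat D_k>0$.

There are two sites, with margins $r_{1k}=R_k+\pi_k$ and $r_{2k}=R_k$. The costs are $K=0$ and $C=(\gamma,0)$, where $\gamma>0$ is chosen below. With $V=\sum_jR_j\underline D_j+\bar v$, the choice of $R_k$ gives

$$\sum_jR_jD_j(\delta^{(k)})+v_k=V\qquad\text{for every }k.$$

Consider the capacities $Z=(1,\rho_\Gamma)$. In scenario $\delta^{(k)}$, site 1 can serve customers $1,\dots,k$ in full and site 2 can serve the rest. This plan earns $V$. Therefore

$$f^*_{\rm MRLTP}(xC)\ge V-x\gamma.\tag{8}$$

Now take a feasible customer-driven rule, with any capacities $Z$ and with worst-case profit $G$. Let $y_k$ and $z_k$ be its shipments from site 1 to customer $k$ at $\delta_k=0$ and $\delta_k=1$, respectively. Feasibility gives $z_k\le\underline D_k$. Scenario $\delta^{(k)}$ then yields

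$$G\le V-v_k+\pi_ky_k+\sum_{j\ne k}\pi_j\underline D_j=V+\pi_k(y_k-\bar D_k)+\sum_{j>k}\pi_j\underline D_j.$$

Since $\pi_j\le\pi_k/\Lambda$ for $j>k$, we obtain

$$\frac{G-V}{\pi_k}\le y_k-\bar D_k+\frac1\Lambda.\tag{9}$$

*RFVB2.* Choose $1/\gamma=\sum_k1/\pi_k$. Capacity at nominal demand requires $\sum_ky_k\le Z_1$. Summing (9) over $k$ gives

$$G-\gamma Z_1\le V-\gamma(\rho_\Gamma-N/\Lambda).$$

Comparing with (8) shows that $\varphi^*_{\rm RFVB2}\ge\rho_\Gamma-N/\Lambda$. At $x=1$, the gap is at least $\gamma(\rho_\Gamma-1-N/\Lambda)$, while $\Delta=\gamma(\rho_\Gamma-1)$. Letting $\Lambda\to\infty$ proves (i).

*RFVB1.* This rule is affine on the whole demand interval, so it ships $2y_k-z_k\ge2y_k-\underline D_k$ at $\delta_k=-1$. Let $m_k=2$ for $k\le\Gamma$ and $m_N=1$. The capacity constraint in the scenario where demands $1,\dots,\Gamma$ all rise gives $\sum_km_ky_k\le Z_1+\sum_{k\le\Gamma}\underline D_k$. Hence

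$$\sum_km_k(y_k-\bar D_k)\le Z_1-(2\rho_\Gamma-1).$$

Choose $1/\gamma=\sum_km_k/\pi_k$ and sum (9) with the weights $m_k$. The result is

$$G-\gamma Z_1\le V-\gamma(2\rho_\Gamma-1-2N/\Lambda).$$

Comparing with (8) and letting $\Lambda\to\infty$ proves (ii). □

### B.2. Proof of part (iii) for general $\varepsilon$

Let $\Gamma\ge2$. We begin with an inequality for a single site, labelled $0$. Under any feasible rule, its shipments $y_k(\delta)$ are affine and nonnegative on $\mathcal U$, and they sum to at most $Z_0$. Put

$$\alpha=\sum_ky_k(\delta^{(k)}),\qquad\beta=\sum_k\sum_{j\ne k}y_k(\delta^{(j)}).$$

Because $\sum_{j\ne k}\delta^{(j)}=\Gamma\mathbf e_k+(\Gamma-1)\delta^{(k)}$ and $y_k$ is affine,

$$\sum_{j\ne k}y_k(\delta^{(j)})+(\Gamma-1)y_k(0)=\Gamma y_k(\mathbf e_k)+(\Gamma-1)y_k(\delta^{(k)}).$$

Summing over $k$ and using $y_k(\mathbf e_k)\ge0$ gives

$$(\Gamma-1)\alpha\le(\Gamma-1)Z_0+\beta.\tag{10}$$

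The capacity constraints in the $N$ scenarios give $\alpha+\beta\le(\Gamma+1)Z_0$. Adding this to (10) yields $\alpha\le2Z_0$.

Now take $\bar D_k=1$ and $\hat D_k=\varepsilon$, with sites $0,1,\dots,N$. Set $r_{0k}=r_{kk}=1$, and let all other margins be zero. For any $\gamma\in(0,1]$, let $K=0$, $C_0=2\gamma/N$, and $C_k=\gamma/N$ for $k\ge1$. Put $V=\Gamma(1-\varepsilon)+1$.

The capacities $Z_0=\varepsilon$ and $Z_k=1-\varepsilon$ serve all demand in each scenario $\delta^{(k)}$. Thus

$$f^*_{\rm MRLTP}(xC)\ge V-x\gamma\,(1-\varepsilon+2\varepsilon/N).$$

Consider a feasible rule of any of the three models, with worst-case profit $G$. The contribution of customer $k$, net of penalties, is at most its demand and is also at most $y_k(\delta)+Z_k$. Scenario $\delta^{(k)}$ therefore gives

$$G\le\Gamma(1-\varepsilon)+\min\{1,\ y_k(\delta^{(k)})+Z_k\}\le V-\gamma+\gamma\big(y_k(\delta^{(k)})+Z_k\big).$$

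Averaging over $k$ and using $\alpha\le2Z_0$ gives $G\le V-\gamma+C^TZ$. Hence $f^*_{\mathcal M}(C)\le V-\gamma$. It follows that $f^*_{\rm MRLTP}(xC)>f^*_{\mathcal M}(C)$ whenever

$$x<\frac{N}{(1-\varepsilon)N+2\varepsilon},$$

which is the stated bound. □

### B.3. Proof of part (iii) for $\varepsilon=1$

Take $\bar D_k=\hat D_k=1$. Site $0$ has unit margins, $K_0=0$ and $C_0=1/N$. A second site has margin $2$ for every customer, no capacity cost, and a fixed cost larger than $2N$. Operating profit never exceeds $2N$, so no model opens the second site. Its only role is to make the prescribed penalties equal to $B_k=2$.

The capacity $Z_0=1$ shows that $f^*_{\rm MRLTP}(xC)\ge1-x/N$.

Consider a feasible rule with worst-case profit $G$. In scenario $\delta^{(j)}$, every customer $k\ne j$ has zero demand. Its whole shipment is penalized, so it contributes at most $-y_k(\delta^{(j)})$. Customer $j$ contributes at most $y_j(\delta^{(j)})$. Summing over the $N$ scenarios and applying (10) gives

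$$NG\le\alpha-\beta\le Z_0+\frac{\beta}{\Gamma-1}-\beta\le Z_0.$$

Thus $f^*_{\mathcal M}(C)\le0$, and $\varphi^*_{\mathcal M}(\Gamma,1)\ge N=\Gamma+1$. □

## Appendix C: Proof of Theorem 3

### C.1. Sufficiency

The cases $\Gamma=NT$ and, for part (ii), $\Gamma=1$ are in Proposition 1. The case $\Gamma=0$ follows from (5) with $\rho=1$.

For $N=1$ we use interpolation, as in Bertsimas and Goyal (2012). In each period, interpolate linearly in the downward deviation between an optimal plan for nominal demand and an optimal plan for the lowest demand. Use a single plan if the two demands coincide. This is a feasible RFVB2 rule. Its profit is affine on $\mathcal U$ and equals the fully flexible profit at every vertex. Hence $G_{\rm RFVB2}=G_{\rm MRLTP}$, and Proposition 1 extends the equality to the other lifted models.

### C.2. Necessity when $\Gamma<N$

Adding customers or periods with zero demand changes none of the optimal values. For $\Gamma=1$, the instance of B.1 with $\Lambda$ large shows that RFVB2 is not exact. For $2\le\Gamma<N$, the instance of B.2 shows that HD-ELAARC is not exact, and by Proposition 1 neither is any other model.

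### C.3. Necessity when $2\le N\le\Gamma\le NT-1$

It suffices to treat HD-ELAARC. Take two sites with $r_{1j}=2$ and $r_{2j}=1$ for all $j$, and set $K=0$ and $C=(T-1+1/N,\ 0)$. Then

$$h(Z,D)\le\sum_jD_j+\min\Big\{Z_1,\sum_jD_j\Big\},\tag{11}$$

with equality when $Z_2\ge\sum_jD_j$.

In period 1, let $\bar D_j^1=1$ and $\hat D_j^1=\varepsilon$. In later periods, let $\bar D_j^t=3/\varepsilon$. Give exactly $\Gamma-N+1$ of these later demands the deviation $\hat D_j^t=2$, and give the others no deviation. This is possible because $\Gamma-N+1\le N(T-1)$. Assumption 1 holds, all later demands are at least $1$, and exactly $\Gamma+1$ demands are uncertain.

Let $z=N-(N-1)\varepsilon$. Let $Q$ be the total demand over the horizon when all uncertain demands fall except one in period 1.

Choose $Z_1=z$ and $Z_2$ large. A worst-case scenario lowers all but one of the uncertain demands. Sparing a later demand raises profit by exactly $2$, whereas sparing a demand of period 1 raises it by at most $2\varepsilon\le2$. The worst-case operating profit is therefore $Q+Tz$, and

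$$f^*_{\rm MRLTP}(C)\ge Q+(1-1/N)z=Q+(N-1)(1-\varepsilon+\varepsilon/N).\tag{12}$$

Now consider any feasible HD-ELAARC rule, with any capacities $Z$. Let $\bar\delta\in\mathcal U$ equal $1-1/N$ throughout period 1, $1$ on the uncertain later demands, and $0$ elsewhere. The total demand under $\bar\delta$ is $Q$.

The net profit of the rule in period 1 is affine and depends only on $\delta^1$. Since $\Gamma\ge N$, both $\delta^1=0$ and $\delta^1=\mathbf 1$ occur in $\mathcal U$. By (11), the net profit of period 1 at $\bar\delta$ is at most

$$\frac1N(N+Z_1)+\Big(1-\frac1N\Big)2N(1-\varepsilon)=z+\frac{Z_1}N+(N-1)(1-\varepsilon).$$

In each later period, (11) bounds the net profit by that period's total demand plus $Z_1$. Adding over the periods and subtracting $C^TZ$ gives

$$f^*_{\text{HD-ELAARC}}(C)\le Q+(N-1)(1-\varepsilon).$$

This is strictly smaller than the right-hand side of (12). □
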